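# Limits of perturbed message passing with applications to the placement of noise on sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed message passing (PMP) makes a graph neural network edge-private by adding Gaussian noise in every layer, and it is known to struggle on sparse graphs. We determine how far a better architecture can help. We consider fixed networks that add Gaussian noise once every $r$ hops, on graphs of maximum degree $D$, with a Rényi privacy budget $\rho$ obtained by composing worst-case edge sensitivities. For sign-symmetric binary labels and conditionally independent features, we prove that such a network multiplies the advantage of the best graph-free classifier by at most $4\exp(O(\rho D^{r+1}))$, whatever its depth, width and aggregator. For each fixed $r$ and large $D$, an explicit network attains this exponent up to a constant factor. On large regular block models with fixed homophily and features of strength $\mu\le 1/100$, the degree needed for 90% accuracy is therefore of order
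$$\max\Big\{1,\ \rho^{-1/2},\ \big(\rho^{-1}\log(1/\mu)\big)^{1/(r+1)}\Big\},$$
uniformly in $r$. In this model, changing the aggregator cannot remove the obstacle that layer-wise noise meets on sparse graphs, but adding noise less often can.

## 1 Introduction

Institutions that screen accounts for risk often know little about each account separately. A graph neural network (GNN) is useful to them because it pools weak evidence along the transaction network. Under vertical federated learning, the resulting embeddings go to a party that must not learn who transacts with whom, so the pooling has to satisfy edge-level differential privacy (DP).

Wu et al. [1] achieve this with *perturbed message passing (PMP)*, which adds Gaussian noise after every aggregation. They prefer this to perturbing only the last layer [3], because its privacy cost grows linearly with depth. They also observe that sum aggregation degrades on sparse graphs. In response they change the aggregator, introducing a truncated GCN and leaving attention and max-pooling for later study. This raises two questions. Can a better aggregator, or more depth, make PMP work on much sparser graphs? And is every layer the right place for the noise?

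In this paper, we answer both questions negatively for node classification with weak features. We study networks that alternate $r$ noiseless hops with one Gaussian release, so that PMP is the case $r=1$. Throughout, the network is fixed before the features are drawn, and privacy is accounted as in [1] without amplification by sampling. Our contributions are the following.

- We show that, on every graph of maximum degree $D$, one node's total influence on the distribution of the outputs is at most $4\exp(O(\rho D^{r+1}))$. The bound is independent of depth and width and needs no continuity of the network. It limits the gain over a graph-free classifier.
- We construct an $r$-hop aggregator with edge sensitivity at most $\sqrt2$ for every $r$. On regular block models of sufficiently large degree, it attains the exponent $\rho D^{r+1}$ up to a factor depending only on $r$ and the homophily.
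- We determine the degree needed for accurate classification on these block models, up to a factor depending only on the homophily. At a fixed budget it is of order $(\log(1/\mu))^{1/2}$ with noise in every layer, $(\log(1/\mu))^{1/3}$ with noise in every second layer, and so on.

All proofs are in Appendix B.

## 2 Methodology

### 2.1 Preliminaries

As in [1], graphs $G=(V,E)$ are undirected with maximum degree at most $D\ge2$, and $N=|V|$. Node $v$ has a feature $x_v$ and an i.i.d. random seed $\omega_v$. Its *record* consists of $x_v$, $\omega_v$ and everything released for $v$ so far.

The *$r$-view* of $v$ is the graph rooted at $v$ formed by the edges that have an endpoint within distance $r-1$ of $v$. Each of its nodes is marked with its record and its degree in $G$. The view contains everything that $r$ rounds of message passing can bring to $v$.

**Definition 1 (Aggregator and edge sensitivity).** An *$r$-hop aggregator* is a Borel function from $r$-views to $\mathbb R^d$ that is invariant under isomorphism. We write $F_v(G)$ for its value on the view of $v$. It has *edge sensitivity* at most $S$ if
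$$\sum_v\|F_v(G)-F_v(G')\|^2\le S^2$$
for all records and all finite graphs $G,G'$ of maximum degree at most $D$ that differ in one edge.

**Definition 2 ($r$-hop PMP).** An *$r$-hop PMP network* consists of $r$-hop aggregators $F^{(1)},\dots,F^{(L)}$, with sensitivity bounds $S_l>0$ and noise scales $\theta_l>0$. Block $l$ releases
$$z_v^{(l)}=F_v^{(l)}(G)+\theta_l\,\xi_v^{(l)},\qquad v\in V,$$
where the $\xi_v^{(l)}$ are independent standard Gaussian vectors. A decoder computes a prediction $\hat y_v$ from the final record of $v$. The network has *budget* $\rho$ if
$$\sum_{l=1}^L\frac{S_l^2}{2\theta_l^2}\le\rho .$$

By composition [4], the releases satisfy edge-level $(\alpha,\alpha\rho)$-Rényi DP for all $\alpha>1$. This is the unsampled guarantee of [1].

Encoders, weights, nonlinearities and normalizations can be absorbed into the next aggregator. Thus $r=1$ covers GIN, GCN, truncated GCN, attention and max-pooling, with either decoder of [1]. The bound $S_l$ must hold in the worst case. For truncated GCN it has to include the jump that occurs when a degree crosses the truncation level.

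**The classification task.** The labels $y\in\{\pm1\}^V$ and the graph may have any joint law that is *sign-symmetric*, meaning that $(G,y)$ and $(G,-y)$ have the same law. Given $(G,y)$, the features are independent with $x_v\sim P_{y_v}$. Their *strength* is $\mu=\mathrm{TV}(P_{+1},P_{-1})$. For example, revealing each label with probability $\mu$ gives strength $\mu$.

The network may be tuned to all of these distributions. Its accuracy is $\mathrm{ACC}=\frac1N\sum_v\mathbb P[\hat y_v=y_v]$. The best graph-free classifier has accuracy $\frac12+\frac\mu2$.

### 2.2 A depth-free bound for perturbed message passing

Call a Borel function of all the records *$\Lambda$-Lipschitz* if replacing one node's record changes it by at most $\Lambda$. For fixed labels, the number of correct predictions is 1-Lipschitz.

**Theorem 1 (Influence of one node).** *Fix a graph of maximum degree at most $D$ and an $r$-hop PMP network with budget $\rho$. Let $\Phi$ be a 1-Lipschitz function of the final records. Then changing the input $(x_w,\omega_w)$ of one node changes the expectation of $\Phi$ over the noise by at most*
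$$\Lambda=4^{\lceil 2^{18}\rho D^{r+1}\rceil}.$$

**Corollary 1.** *In the classification task above, every $r$-hop PMP network with budget $\rho$ satisfies*
$$\mathrm{ACC}\le\frac12+\min\Big\{\frac{\Lambda\mu}{2},\ \frac\mu2+D\sqrt{\rho/2}\Big\}.$$

**Why depth does not help.** The direct approach is to couple two runs block by block and count the nodes at which they disagree. Block $l$ multiplies the expected count by at most $1+O(D^{(r+1)/2}S_l/\theta_l)$. This gives $\exp(O(\sqrt{L\rho D^{r+1}}))$, which would leave room for unlimited gains from many very noisy layers.

To remove $L$, we treat a long stretch of noisy blocks at once. The change in the law of one node's releases is described by a martingale, whose size is the square root of the budget spent. We cut this martingale into bounded pieces. Each piece can be realized by letting that single node behave arbitrarily, which leads to a convergent recursion in the number of such nodes.

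### 2.3 Perturbing every $r$-th layer

We now construct a network that attains the exponent. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and put $\theta_0=8\sqrt D$.

On a tree, dividing each hidden sum by $\theta_0$ keeps the edge sensitivity bounded, while a signal shared by the neighbors still grows by a factor of order $\sqrt D$ per hop. On a graph with short cycles, one edge can reach the same node along many paths, and this sensitivity bound fails. We repair it by taking a minimum over subtrees.

**The aggregator.** Each node draws a uniform color in $\mathbb Z_3$ from its seed. An edge $\{u,w\}$ becomes an arc $u\to w$ if the color of $w$ is one more than that of $u$. Edges between equal colors are ignored. Each node also has a value $f_u\in[-1,1]$ computed from its record.

An *in-tree* at $v$ is a tree $K$ of arcs, directed toward its root $v$, with depth at most $r$. It may consist of $v$ alone. For each node $w$ of $K$ at depth less than $r$, define, from the bottom up,
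$$s_w^K=\sum_{u\to w\text{ in }G}m_{uw},\qquad 
m_{uw}=\begin{cases}1&\text{if the arc }u\to w\text{ is not in }K,\\ f_u&\text{if it is in }K\text{ and }u\text{ has depth }r,\\ \operatorname{clip}(s_u^K/\theta_0)&\text{otherwise.}\end{cases}$$
The aggregator is
$$F_v(G)=\min_K s_v^K. \tag{1}$$

**Proposition 1.** *Formula (1) defines an $r$-hop aggregator with edge sensitivity at most $\sqrt2$. If the $r$-view of $v$ is a tree, the minimum is attained by the largest in-tree.*

At a node with a tree-like view, (1) is therefore an ordinary $r$-layer sum-aggregation network along the arcs, of width one.

**The block model.** Fix a homophily $\eta\in(0,1]$ and let $N$ be divisible by 4. Draw a uniformly random balanced labeling. Draw $D$ independent perfect matchings, each uniform among those with exactly $2\lfloor(1-\eta)N/8\rfloor$ edges between the classes, and let $G$ be their union. This law is sign-symmetric. We call it the *regular block model*.

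**Theorem 2 (Attaining the exponent).** *Suppose $\eta^2D\ge2^{18}$, and put*
$$J=\Big\lfloor 8\rho D\,\big(\eta^2D/2^{16}\big)^r\Big\rfloor .$$
*For any feature laws of strength $\mu$, there is an $r$-hop PMP network with budget $\rho$ and $J+1$ blocks that has the following properties on the regular block model as $N\to\infty$.*

1. *If $\mu$ is small enough in terms of $D,r,\rho,\eta$, some decoder achieves $\mathrm{ACC}\ge\frac12+2^{J-2}\mu-o(1)$.*
2. *If $2^J\mu\ge1$, some decoder achieves $\mathrm{ACC}\ge1-384^2\,\dfrac{D+2/\rho}{\eta^2D^2}-o(1)$.*

By part 1, for fixed $r$ the exponent in Theorem 1 can be improved by at most a constant factor.

### 2.4 The degree threshold

Fix feature laws of strength $\mu$. Let $D^*$ be the least $D\ge2$ for which $r$-hop PMP networks with budget $\rho$ achieve $\liminf_N\mathrm{ACC}\ge0.9$ on the regular block model. The networks may depend on $N$.

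**Theorem 3 (Degree threshold).** *There are absolute constants $c,C>0$ such that, for all $r\ge1$, $\rho>0$, $\eta\in(0,1]$ and $0<\mu\le1/100$,*
$$cM\le D^*\le C\eta^{-2}M,\qquad M=\max\Big\{1,\ \rho^{-1/2},\ \big(\rho^{-1}\log(1/\mu)\big)^{1/(r+1)}\Big\}.$$

**The cost of layer-wise perturbation.** Fix $\rho$ and $\eta$, and let $\mu\to0$. At degrees near $(\log(1/\mu))^{0.4}$, a network with noise in every second layer reaches 90% accuracy. By Corollary 1, every layer-wise network with the same budget has accuracy $\frac12+o(1)$. The same separation holds between any two consecutive values of $r$, at a suitable degree.

**How often should noise be added?** Fix $\rho$, $\eta$ and a sufficiently large constant $D$. By Corollary 1 and Theorem 2, the least $r$ that allows 90% accuracy is $\Theta(\log\log(1/\mu))$. A network perturbed only at its output sees at most $2D^r$ features per node, so it needs $r=\Omega(\log(1/\mu))$. Repeated perturbation thus allows exponentially shorter noiseless stretches than output perturbation, but not stretches of bounded length.

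## 3 Related works

### 3.1 Graph learning under edge privacy

The closest work is [1], together with the aggregation perturbation of GAP [2]. Both give privacy guarantees and experimental evidence that low degrees hurt, but no lower bound over architectures. Later papers reduce the cost of depth by hiding the intermediate states of contractive iterations [5, 6]. Sensitivity and error bounds are also known for particular computations, including personalized PageRank [7] and subsampled GCNs [8]. We know of no earlier published result that bounds the gain of all PMP networks independently of depth, or that determines how the gain depends on the spacing of the noise.

Mechanisms that may process the whole graph at once can recover communities privately at constant degree [9, 10]. The obstacle studied here therefore comes from combining privacy with locality. Lower bounds for interactive local edge privacy are known for triangle counting [11], by different methods.

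### 3.2 Origins of the techniques

Theorem 1 is a comparison bound in the style of Dobrushin [12]. The block-by-block coupling of Section 2.2 is the usual percolation argument for noisy networks [13, 14]. Our improvement borrows three ideas. Cutting a martingale at stopping times is a form of atomic decomposition [15]. Reading a small perturbation as a rare arbitrary deviation is suggested by the coupling theorem for random systems [16]. Decoupling one node at a time resembles cluster expansions for interacting diffusions [17].

The network of Theorem 2 is a clipped, noisy version of recursive majority over several levels of a tree [18]. The use of weak side information by local algorithms in block models is studied in [19]. Formula (1) is a Lipschitz extension, a device brought to graph privacy in [20, 21].

## 4 Conclusion and discussions

With Gaussian noise and worst-case composition, the largest gain of a fixed network over a graph-free classifier is exponential in $\rho D^{r+1}$ for each fixed $r$ and large $D$. Depth, width and the choice of aggregator cannot raise this exponent beyond a constant factor.

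The lower bound does not cover privacy credit from sampling or hidden states, data-dependent noise such as smooth sensitivity, or weights fitted to the realized features. The constants are far from optimized, so the results describe scaling and make no numerical prediction for the datasets of [1]. Finally, on views with cycles we evaluate (1) by enumeration, which takes $\exp(O(D^r))$ time per node.

## A Some standard tools from stochastic calculus

Let $B$ be a standard multidimensional Brownian motion with respect to a filtration, run from a stopping time until a fixed final time. We use two consequences of Girsanov's theorem and Lévy's characterization [22, Chapters IV and VIII].

**Fact 1.** If $\Delta$ is bounded and predictable, then $\exp\big(-\tau\int\Delta\cdot dB-\frac{\tau^2}{2}\int\|\Delta\|^2ds\big)$ is a probability density. Under the resulting measure, $B+\tau\int\Delta\,ds$ is a standard Brownian motion.

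**Fact 2.** Suppose the density process of a change of measure is a positive continuous martingale that has zero covariation with certain coordinates of $B$. Then those coordinates remain a standard Brownian motion under the new measure.

## B Missing proofs

### B.1 Proof of Theorem 1

We first turn edge sensitivity into a bound on the effect of one record. Put $\kappa^2=128D^{r+1}$.

**Lemma 1.** *For each $w\in V$ there are weights $p_{wu}\ge0$, depending only on $G$ and $r$, with $\sum_{u\ne w}p_{wu}\le1$ and the following property. Let $F$ be an $r$-hop aggregator with sensitivity at most 1, and let $\Delta_u$ be the change in $F_u$ when the record of $w$ is replaced. Then, for $u\neq w$, $\Delta_u=0$ whenever $p_{wu}=0$, and*
$$\sum_{u\ne w:\ p_{wu}>0}\frac{\|\Delta_u\|^2}{p_{wu}}\le\kappa^2. \tag{2}$$

*Proof.* Let $u_1,\dots,u_k$ be the neighbors of $w$. Let $G^0$ be $G$ together with a disjoint star with center $w'$ and leaves $\ell_1,\dots,\ell_k$. Give $w'$ the new record, and give the leaves arbitrary records. Obtain $G^i$ from $G^{i-1}$ by deleting $wu_i$ and $w'\ell_i$ and then inserting $w'u_i$ and $w\ell_i$. No degree ever exceeds $D$.

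In $G^k$ the node $w'$ has taken the place of $w$. Hence for $u\in V\setminus\{w\}$,
$$\Delta_u=\sum_{i=1}^k\Delta^i_u,\qquad \Delta^i=F(G^i)-F(G^{i-1}),\qquad\|\Delta^i\|\le4 .$$

Step $i$ preserves all degrees. It therefore changes the view of $u$ only if $u$ lies in the set $A_i$ of nodes within distance $r-1$ of $\{w,w',u_i,\ell_i\}$ in $G^{i-1}$. We have $|A_i|\le4(1+D+\dots+D^{r-1})\le8D^{r-1}$.

Let $n_u$ be the number of sets $A_i$ containing $u$, and put $p_{wu}=n_u/(8D^r)$. These weights sum to at most 1. By Cauchy–Schwarz, $\|\Delta_u\|^2\le n_u\sum_i\|\Delta_u^i\|^2$. So the left side of (2) is at most $8D^r\cdot16D=\kappa^2$. ∎

**Passing to continuous time.** Give block $l$ a time interval of length $S_l^2/\theta_l^2$, and place these intervals consecutively in $[0,T]$, where $T\le2\rho$. On the $l$-th interval let
$$dZ_v=S_l^{-1}F_v^{(l)}\,ds+dB_v,$$
with independent standard Brownian motions $B_v$. The increment of $Z_v$ over this interval, multiplied by $\theta_l^2/S_l$, is a release $z_v^{(l)}$ as in Definition 2.

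The *history* of a node consists of its input and its path so far. A record is a function of a history, and we define Lipschitz functions of histories in the same way as before.

A *drift* on $U\subseteq V$ is a family $F_s(z)\in(\mathbb R^d)^U$ that, on each block interval, is a Borel function of the histories $z$ of $U$ up to the left endpoint of that interval. It is *admissible* if the conclusion of Lemma 1, restricted to $U$ and with the same weights, holds at all times when one history is replaced. The drift of the network is admissible. Since (2) is a convex condition, convex combinations of admissible drifts are admissible.

The equation $dZ=F_s(Z)\,ds+dB$ can be solved interval by interval from any time $s$ and any histories $z$. We write $\Psi[F,\Phi]_s(z)$ for the expectation of $\Phi$ along that solution.

Fix a default history. For $W\subseteq U$, let $F^W$ and $\Phi^W$ be obtained from $F$ and $\Phi$ by substituting the default for the histories in $W$. This preserves admissibility and the Lipschitz property. We may regard $F^W$ and $\Phi^W$ as defined on $U\setminus W$.

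**Lemma 2.** *Let $0\le t<t'\le T$ with $t'-t\le h:=(32\kappa)^{-2}$. If $F$ is admissible and $\Phi$ is a 1-Lipschitz function of the histories up to time $t'$, then $\Psi[F,\Phi]_t$ is 4-Lipschitz.*

*Proof.* An *experiment* consists of the following:

- sets $W\subseteq U\subseteq V$, an admissible drift $F$ on $U$, and a 1-Lipschitz function $\Phi$ of the histories of $U$ up to time $t'$;
- a filtered probability space with a stopping time $\sigma\in[t,t']$;
- adapted histories $(Z_u)_{u\in U}$ such that, after time $\sigma$, the processes $dB_u=dZ_u-F_{s,u}(Z)\,ds$ for $u\in U\setminus W$ jointly form a standard Brownian motion of the filtration.

Nothing further is required of the nodes in $W$, or of any node before time $\sigma$. Let $a_k$ be the supremum of
$$\big|\,\mathbb E\,\Phi(Z)-\mathbb E\,\Psi[F^W,\Phi^W]_\sigma(Z)\,\big|$$
over all experiments with $|W|\le k$.

The oscillation of $\Phi$ is at most $N$, so $a_k\le N$. Also $a_0=0$, because Brownian increments after $\sigma$ are independent of the past. We claim that
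$$a_k\le1+a_{k-1}+4\kappa\sqrt h\;a_{k+1}\qquad(k\ge1). \tag{3}$$

**Step 1: decoupling one node.** Take an experiment with $1\le|W|\le k$ and choose $w\in W$. Write $F^w$ and $\Phi^w$ for $F^{\{w\}}$ and $\Phi^{\{w\}}$. Replacing $\Phi$ by $\Phi^w$ changes its expectation by at most 1.

For $u\in U\setminus W$ put
$$\Delta_{s,u}=\big(F_{s,u}(Z)-F^w_{s,u}(Z)\big)\mathbf 1\{s>\sigma\}.$$
This process satisfies (2), so $\|\Delta_s\|\le\kappa$. For $\tau\in[0,1]$, let $\mathbb P_\tau$ be the measure of Fact 1, and let $B^\tau=B+\tau\int\Delta\,ds$. Under $\mathbb P_\tau$ we have an experiment with the admissible drift $(1-\tau)F+\tau F^w$. All these measures agree up to time $\sigma$.

At $\tau=1$, neither the drift nor $\Phi^w$ depends on the history of $w$. Deleting $w$ from $U$ and $W$ therefore gives
$$\big|\,\mathbb E_1\Phi^w-\mathbb E\,\Psi[F^W,\Phi^W]_\sigma(Z)\,\big|\le a_{k-1}. \tag{4}$$
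Since $\Delta$ and $\Phi^w$ are bounded, we may differentiate the density under the expectation:
$$\frac{d}{d\tau}\mathbb E_\tau\Phi^w=-\sum_{u\in U\setminus W}\mathbb E_\tau\big[\Phi^wM_u(t')\big],\qquad M_u(s)=\int_t^s\Delta_u\cdot dB_u^\tau . \tag{5}$$

**Step 2: cutting the martingales.** Fix $\tau$ and a node $u$ with $p_{wu}>0$; the other terms of (5) vanish. Put $b=p_{wu}\kappa\sqrt h$. Let $\sigma_0=\sigma$. Let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $|M_u-M_u(\sigma_j)|=b$, or $t'$ if there is no such time. Define
$$M^j(s)=M_u(s\wedge\sigma_{j+1})-M_u(s\wedge\sigma_j),\qquad E_j=\{\sigma_j<t'\}.$$

Each $M^j$ is a continuous martingale bounded by $b$, and it vanishes outside $E_j$. The variables $M^j(t')$ are orthogonal and sum to $M_u(t')$ in $L^2$. On $E_{j+1}$ we have $|M^j(t')|=b$. Therefore
$$\sum_{j\ge0}\mathbb P_\tau(E_j)\le1+b^{-2}\,\mathbb E_\tau\!\int_t^{t'}\|\Delta_{s,u}\|^2ds. \tag{6}$$

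Suppose $\mathbb P_\tau(E_j)>0$. Condition $\mathbb P_\tau$ on $E_j$, an event determined at time $\sigma_j$. Then reweight by $1\pm M^j(t')/(2b)$ to obtain probability measures $\mathbb Q_\pm$.

These densities are stochastic integrals against $B_u^\tau$ alone. By Fact 2, under each of $\mathbb Q_\pm$ the processes $B^\tau_v$ for $v\notin W\cup\{u\}$ form a standard Brownian motion after $\sigma_j$. So both measures define experiments with stopping time $\sigma_j$ and set $W\cup\{u\}$, and with the same drift and the same function $\Phi^w$.

The two measures agree up to time $\sigma_j$, so their $\Psi$-terms are equal. It follows that $|\mathbb E_{\mathbb Q_+}\Phi^w-\mathbb E_{\mathbb Q_-}\Phi^w|\le2a_{k+1}$, and hence
$$\big|\mathbb E_\tau[\Phi^wM^j(t')]\big|=b\,\mathbb P_\tau(E_j)\,\big|\mathbb E_{\mathbb Q_+}\Phi^w-\mathbb E_{\mathbb Q_-}\Phi^w\big|\le2b\,\mathbb P_\tau(E_j)\,a_{k+1}.$$

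Sum over $j$ using (6), and then over $u$ using (2). This bounds the absolute value of (5) by
$$2a_{k+1}\sum_u\Big(p_{wu}\kappa\sqrt h+\frac{\mathbb E_\tau\int\|\Delta_{s,u}\|^2ds}{p_{wu}\kappa\sqrt h}\Big)\le4\kappa\sqrt h\;a_{k+1}.$$
Integrating over $\tau$ and using (4) proves (3).

**Step 3: solving the recursion.** We have $4\kappa\sqrt h=1/8$. Let $A=\sup_k2^{-k}a_k$, which is finite. Dividing (3) by $2^k$ gives $A\le\frac12+\frac A2+\frac A4$, so $A\le2$. Thus $a_2\le8$ and $a_1\le1+a_2/8\le2$.

Now let $z$ and $z'$ be histories up to time $t$ that differ only at $w$. The solutions started from them are experiments with $\sigma=t$ and $W=\{w\}$. Both $\Psi[F,\Phi]_t(z)$ and $\Psi[F,\Phi]_t(z')$ are therefore within $a_1$ of the common value $\Psi[F^w,\Phi^w]_t(z)$. They differ by at most 4. ∎

*Proof of Theorem 1.* Divide $[0,T]$ into $\lceil2\rho/h\rceil=\lceil2^{18}\rho D^{r+1}\rceil$ intervals of length at most $h$. Apply Lemma 2 to them from last to first, using $\Psi[F,\Phi]_t=\Psi\big[F,\Psi[F,\Phi]_{t'}\big]_t$. Each application multiplies the Lipschitz constant by at most 4. At time 0, a history is just an input. ∎

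### B.2 Proof of Corollary 1

Fix $(G,y)$ and let $\Phi=\#\{v:\hat y_v=y_v\}$. The features under $y$ and under $-y$ can be coupled to differ at $\mu N$ nodes in expectation, with equal seeds. Theorem 1 gives $\mathbb E_y\Phi-\mathbb E_{-y}\Phi\le\Lambda\mu N$. The accuracy averaged over the two labelings is thus
$$\frac{\mathbb E_y\Phi+N-\mathbb E_{-y}\Phi}{2N}\le\frac12+\frac{\Lambda\mu}2 .$$
Sign symmetry gives the first bound.

For the second bound, fix $v$. Modify the network so that $v$ alone evaluates its aggregators as if it were isolated. Given any past, this moves the mean of block $l$ by at most $DS_l$. By the chain rule, the Kullback–Leibler divergence between the two runs is at most $D^2\rho$. By Pinsker's inequality, their total variation distance is at most $D\sqrt{\rho/2}$.

In the modified run, $\hat y_v$ depends only on $x_v$ and independent randomness, so it is correct with probability at most $\frac12+\frac\mu2$. ∎

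### B.3 Proof of Proposition 1

Formula (1) uses only arcs into nodes within distance $r-1$ of $v$, so it is an $r$-hop aggregator.

Let $G'$ be $G$ with one more edge. We may assume that this edge is an arc $e=(u\to w)$, since otherwise nothing changes. Let $j(v)$ be the distance from $v$ to $w$ in $G'$. In any in-tree at $v$ that contains $w$, the depth of $w$ is at least $j(v)$. Since $\operatorname{clip}$ is a contraction, changing $s_w^K$ by at most 1 changes $s_v^K$ by at most $\theta_0^{-j(v)}$.

An in-tree that avoids $e$ is available in both graphs. Its two evaluations differ only by one term, equal to 1, in $s_w^K$, if that sum is defined.

An in-tree of $G'$ that contains $e$ becomes an in-tree of $G$ when $e$ and the subtree at $u$ are removed. Evaluating the pruned tree in $G$ removes one term, lying in $[-1,1]$, from $s_w^K$. No other remaining sum is directly affected.

Comparing the minima in both directions gives $|F_v(G)-F_v(G')|\le\theta_0^{-j(v)}$. Hence
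$$\sum_v|F_v(G)-F_v(G')|^2\le\sum_{j\ge0}D^j(64D)^{-j}<2 .$$

If the view of $v$ is a tree, every in-tree is obtained by pruning the largest one. Pruning replaces messages by 1, which cannot decrease $s_v^K$. ∎

### B.4 Proof of Theorem 2

We first analyze a single hop. Say that a random variable $H\in[-1,1]$ is *favorable* if it stochastically dominates $-H$.

**Lemma 3.** *Let $D\ge4$, $n\in\{D-1,D\}$ and $\theta\ge8\sqrt D$. Let $H$ be favorable with mean $\beta$. Let $X_1,\dots,X_n$ be i.i.d., distributed as $0$, $H$ and $-H$ with probabilities $\frac23$, $\frac{1+\eta}6$ and $\frac{1-\eta}6$. Let $\xi$ be either zero or an independent standard Gaussian. Then $H'=\operatorname{clip}(\theta^{-1}\sum_iX_i+\xi)$ is favorable, and*
$$\mathbb EH'\ge\min\Big\{\frac{D\eta\beta}{32\,\theta},\ \frac1{128}\Big\}.$$

*Proof.* The law of $X_i$ is stochastically increasing in $\eta\in[-1,1]$, and replacing $\eta$ by $-\eta$ gives the law of $-X_i$. So $H'$ is favorable and its mean is nondecreasing in $\eta$. By lowering $\eta$ if necessary, it suffices to prove $\mathbb EH'\ge D\eta\beta/(32\theta)$ when $D\eta\beta\le\theta/4$.

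Take independent pairs $X_i\ge X_i^-$, where $X_i^-$ has the law of $-X_i$. Put $R_i=\theta^{-1}\big(\sum_{j<i}X_j+\sum_{j>i}X_j^-\big)+\xi$. Telescoping gives
$$2\,\mathbb EH'=\sum_{i=1}^n\mathbb E\big[\operatorname{clip}(R_i+X_i/\theta)-\operatorname{clip}(R_i+X_i^-/\theta)\big].$$

The variable $R_i-\xi$ has mean at most $1/4$ in absolute value and variance at most $1/64$. By Chebyshev's inequality and $\mathbb P[|\xi|\le1/4]\ge1/6$, we get $\mathbb P[|R_i|\le3/4]\ge1/8$.

This event is independent of $(X_i,X_i^-)$. On it, neither clip is active, because $1/\theta\le1/4$. Off it, the difference is nonnegative. Since $\mathbb E[X_i-X_i^-]=2\eta\beta/3$, we obtain
$$\mathbb EH'\ge\frac{n\eta\beta}{24\,\theta}\ge\frac{D\eta\beta}{32\,\theta}.\qquad∎$$

**The network.** Put $g=\eta\sqrt D/256\ge2$ and $\theta=4\sqrt D\,g^r\ge\theta_0$.

Choose a set $A$ with $P_{+1}(A)-P_{-1}(A)=\mu$. Using its seed, node $u$ rounds
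$$\mathbf 1\{x_u\in A\}-\tfrac12\big(P_{+1}(A)+P_{-1}(A)\big)$$
without bias to a value $f_u^{(0)}\in\{\pm1\}$. Then $\mathbb E[f_u^{(0)}\mid y_u]=y_u\mu/2$.

Block $l$ applies (1) to the values $f^{(l-1)}$. For $l\le J$ it uses noise scale $\theta$, and we set $f_u^{(l)}=\operatorname{clip}(z_u^{(l)}/\theta)$. Block $J+1$ uses noise scale $\sqrt{2/\rho}$. Since $J=\lfloor\rho\theta^2/2\rfloor$, Proposition 1 bounds the budget by $J/\theta^2+\rho/2\le\rho$.

**Reduction to a tree.** The record of $v$ depends only on its neighborhood of radius $r(J+1)$, whose size is bounded independently of $N$. Expose this neighborhood one matching edge at a time. Each partner is new with probability $1-o(1)$, and has the opposite label with conditional probability $\frac{1-\eta}2+o(1)$.

Up to $o(1)$ in total variation, the neighborhood is therefore a $D$-regular tree on which labels flip independently along edges with probability $\frac{1-\eta}2$. By Proposition 1, every relevant evaluation of (1) is a plain recursion along the arcs.

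An arc cannot be traversed backwards, so the messages entering a node come from disjoint subtrees. Each neighbor other than the parent sends a message with probability $1/3$, independently. By induction, each hidden message and each value $f^{(l)}$, conditionally on the label and color of its sender $u$, has the law of $y_uH$ for a favorable $H$. Each hop transforms $H$ as in Lemma 3.

**Growth of the signal.** Suppose that $H$ has mean at least $\beta$ at the start of a block. A hidden hop turns a mean $\beta'$ into at least $\min\{g\beta',1/128\}$. After the $r-1$ hidden hops, the mean is at least
$$\min\{g^{r-1}\beta,\ 1/128\}. \tag{7}$$
For the noisy hop, $D\eta/(32\theta)=2g^{1-r}$. So at the end of the block the mean is at least $\min\{2\beta,\ g^{1-r}/128\}$. After $J$ blocks it is at least
$$\beta_J=\min\{2^{J-1}\mu,\ g^{1-r}/128\}.$$

For part 1, predict $+1$ with probability $(1+f_v^{(J)})/2$. On the tree, the accuracy is at least $\frac12+\frac{\beta_J}2$, which equals $\frac12+2^{J-2}\mu$ for small $\mu$.

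For part 2, we have $\beta_J=g^{1-r}/128$. By (7), the messages entering $v$ in the last block satisfy $\mathbb EH\ge1/128$. Given $y_v$, the variable $y_vz_v^{(J+1)}$ then has mean at least $D\eta/384$ and variance at most $D+2/\rho$. Predict the sign of $z_v^{(J+1)}$ and apply Chebyshev's inequality. ∎

### B.5 Proof of Theorem 3

Suppose that $\liminf_N\mathrm{ACC}\ge0.9$. By Corollary 1, $D\sqrt{\rho/2}\ge0.39$ and $\Lambda\mu\ge0.8$. Since $\mu\le1/100$, the second inequality gives
$$2^{18}\rho D^{r+1}\ge\log_4(0.2/\mu)\ge\tfrac14\log(1/\mu).$$
Hence $D\ge2^{-10}\big(\rho^{-1}\log(1/\mu)\big)^{1/(r+1)}$. Together with the first inequality and $D\ge2$, this gives $D\ge2^{-10}M$.

Conversely, let $D=\lceil C_0\eta^{-2}M\rceil$ with $C_0=2^{23}$. Then $\eta^2D\ge2^{18}$ and
$$8\rho D\,(\eta^2D/2^{16})^r\ge8C_0\,\rho M^{r+1}\ge8C_0\log(1/\mu),$$
so $2^J\mu\ge1$. Since $M\ge\max\{1,\rho^{-1/2}\}$, the error in part 2 of Theorem 2 is at most $384^2(C_0^{-1}+2C_0^{-2})+o(1)$, which is below $0.1$ for large $N$. Thus $D^*\le2C_0\eta^{-2}M$. ∎
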